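# Short Proofs for Safe Linear Bandits with Unknown Safety Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit linear bandits in which one unknown parameter determines both the rewards and a constraint that every action must satisfy. Liu, Li, Zhang, Dai and Lui (NeurIPS 2026) proved that regret $\Omega(T^{2/3})$ is unavoidable when the safety gap is zero, and that their algorithm EPOCH-SLUCB has regret $\widetilde O(\sqrt T)$ when the gap is positive but unknown. We give simpler proofs of both theorems, with better constants. For the lower bound, we exhibit an instance in which a single nonnegative quantity, the regret, bounds both the cost of caution and the information collected. One use each of Markov's and Pinsker's inequalities then finishes the proof. No stopping time, case distinction or correction term is needed, and the instance on which regret is large does not depend on $T$. For the upper bound, we treat all optimistic rounds with one comparison action and sum their losses with one integral.

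## 1 Introduction

In the *safe linear bandit* of Amani et al. [3], playing $x$ yields a noisy observation of $\theta^\top x$. Every action must obey $\theta^\top Bx\le c_{\rm safe}$, although the left side is never observed. The achievable regret depends on the *safety gap* $\Delta$, the slack in this constraint at the best safe action.

Liu et al. [10] settled two questions about this model. Their Theorem 4.1 gives an $\Omega(T^{2/3})$ lower bound for $\Delta=0$, matching the upper bound of [3]. Their Theorem 5.4 gives $\widetilde O(\sqrt T+\Delta^{-3})$ regret for an algorithm that is not told $\Delta>0$. We reprove both at full strength, under the same theorem numbers.

Table 1: The two proofs of the lower bound.

| | Liu et al. [10] | This paper |
|---|---|---|
| Decision set | Thickened triangle, varying with $T$ | The $\ell_1$ unit ball |
| Regret is analyzed under | Two parameters, in two cases | One fixed parameter |
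| Divergence is computed for | A stopped history | The whole history |
| Negative regret of unsafe actions | Estimated in each case | Does not occur |
| Normalization | Rescaling, then a second pass | None |
| Constant $c_0$ | $1/192$ | $9/64$ |

The main simplification is in the lower bound. The proof in [10] charges caution to one parameter and exploration to the other. It must therefore decide which behavior the policy adopts, stop the history at the first risky action, and control the reward that unsafe play can earn.

We charge both costs to the same parameter. We choose it so that the safety boundary just touches the decision set, at the action of highest reward. The gap is then zero, yet every action is safe, so regret is never negative. This action also reveals nothing about a nearby parameter under which it is unsafe. A policy with small regret must play close to it, hence learns almost nothing, and hence violates the constraint under the nearby parameter.

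For the upper bound we keep the algorithm and the regret decomposition of [10]. We remove the union bound over epochs, the distinction between early and late epochs, and the explicit evaluation and maximization of geometric sums.

Section 2 credits earlier work and Section 3 fixes the model. Sections 4 and 5 state the two theorems. Section 6 contains the entire proof of the lower bound, Section 7 concludes, and Appendix A proves the upper bound.

## 2 Related work

The closest work is Liu et al. [10], and we know of no other proof of either theorem. From their lower bound we take the idea of perturbing $\theta$ by order $T^{-1/3}$ in a direction that good actions do not observe but the constraint does. We also take their test event and the idea of comparing the squared informative coordinate with regret. Our contribution is the instance and the resulting one-sided argument. The epoch schedule in Section 5 is theirs. Forced safe exploration, optimism over a certified set, and shrinking the optimal action toward the origin go back to Amani et al. [3].

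Other lower bounds for safe learning concern different feedback. Gangrade et al. [6] and Pacchiano et al. [11] obtain $\Omega(\sqrt T)$ bounds when constraint values are observed with noise. Saligrama [12] develops general lower bounds for safe control by stopping the history at the first committing action. In our instance all information is paid for in regret, including information gathered after that action, so stopping is unnecessary.

Our tools are classical. Combining the chain rule with Pinsker's inequality follows Auer et al. [5]; see also [9]. The rate $T^{2/3}$ is familiar from partial monitoring, where it arises when informative actions are costly [4, 8]. Lemma 5.3 uses the trace-exponential method of Ahlswede and Winter [2], made uniform in time as in Tropp [13] and Howard et al. [7].

## 3 Problem Formulation

**Notation.** We write $[T]=\{1,\dots,T\}$, $a_+=\max\{a,0\}$ and $\|x\|_M=\sqrt{x^\top Mx}$. The spectral norm is $\|\cdot\|$, and $\succeq$ is the positive semidefinite order.

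The learner knows a set $\mathcal D\subset\mathbb R^d$, a matrix $B$ and a threshold $c_{\rm safe}>0$. In round $t\in[T]$ it picks $x_t\in\mathcal D$, possibly at random, and sees $y_t=\theta^\top x_t+\eta_t$. An action $x$ is *safe* if $\theta^\top Bx\le c_{\rm safe}$. Let $x^*$ maximize $\theta^\top x$ among safe actions. The regret and the safety gap are
$$R_T(\theta)=\sum_{t=1}^T\theta^\top(x^*-x_t),\qquad \Delta=c_{\rm safe}-\theta^\top Bx^*.$$
A policy is *$\delta$-safe under $\theta$* if, when $\theta$ is the true parameter, all $T$ actions are safe with probability at least $1-\delta$. The assumptions are those of [3, 10].

**Assumption 3.1 (Noise).** Given the past and $x_t$, the variable $\eta_t$ is centered and $R$-sub-Gaussian.

**Assumption 3.2 (Boundedness).** We have $\|\theta\|_2\le S$, and every $x\in\mathcal D$ satisfies $\|x\|_2\le L$ and $|\theta^\top x|\le1$.

**Assumption 3.3 (Decision set).** The set $\mathcal D$ is compact and convex, and $0$ is an interior point.

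## 4 Lower Bounds

In this section and Section 6, the noise is independent and standard Gaussian, and
$$\mathcal D=\{x\in\mathbb R^2:|x_1|+|x_2|\le1\},\qquad B=\begin{pmatrix}1&0\\1&0\end{pmatrix},\qquad c_{\rm safe}=1.$$

**Theorem 4.1 (Lower bound).** *For an integer $T\ge1$, let $\varepsilon=\frac12T^{-1/3}$, $\theta_-=(1,0)$ and $\theta_+=(1,\varepsilon)$. Both instances satisfy Assumptions 3.1–3.3 and have zero safety gap. For every $\delta\in(0,1)$, every policy that is $\delta$-safe under $\theta_+$ satisfies*
$$\mathbb E_{\theta_-}[R_T(\theta_-)]\ge\frac{(1-\delta)^2}{4}\,T^{2/3}.$$

Theorem 4.1 of [10] asserts that, for some fixed $B$, $c_{\rm safe}$ and $c_0>0$, each $T$ admits a planar decision set and two admissible zero-gap parameters with the following property. Any policy that is $\delta$-safe under both, with $\delta\le1/4$, has expected regret at least $c_0T^{2/3}$ under one of them. This follows from the theorem above with $c_0=9/64$.

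**Remark 4.2 (Tightness).** No problem constant degenerates as $T$ grows. We may take $R=L=1$ and $S=\sqrt2$. The circle of radius $1/2$ about the origin is safe for every parameter of norm at most $S$, and its uniform distribution has covariance $I/8$. Thus the $\widetilde O(T^{2/3})$ upper bound of [3] holds uniformly over these instances.

**Remark 4.3 (Higher dimensions).** For $d>2$, the same proof applies to the $\ell_1$ ball in $\mathbb R^d$, with $B$ and $\theta_\pm$ padded by zeros.

## 5 Algorithm for Unknown Positive Gap

We return to a general instance and recall EPOCH-SLUCB [10]. Its schedule presupposes $B\neq0$.

**Forced exploration.** Every $x\in\mathcal D$ with $\|Bx\|_2\le c_{\rm safe}/S$ is safe by Cauchy–Schwarz. Fix a distribution $\rho$ on these actions with $\lambda_-:=\lambda_{\min}(\mathbb E_{U\sim\rho}[UU^\top])>0$, and put
$$t_\delta=\frac{8L^2}{\lambda_-}\log\frac{2d(3+\log_2T)}{\delta}.$$
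Note that $\lambda_-\le L^2$ and $\lambda_-t_\delta\ge8L^2$. In particular $t_\delta>1$.

**Confidence sets and certification.** For a ridge parameter $\lambda>0$, let
$$M_t=\lambda I+\sum_{s\le t}x_sx_s^\top,\qquad \hat\theta_t=M_t^{-1}\sum_{s\le t}y_sx_s,\qquad \beta_t=R\sqrt{d\log\frac{1+tL^2/\lambda}{\delta/2}}+\sqrt\lambda\,S.$$
Define
$$\mathcal C_t=\{\nu:\|\nu-\hat\theta_t\|_{M_t}\le\beta_t\},\qquad \mathcal D_t^{\rm safe}=\{x\in\mathcal D:\nu^\top Bx\le c_{\rm safe}\text{ for all }\nu\in\mathcal C_t\}.$$

We use two standard facts about unconstrained linear bandits, both also used in [10].

**Lemma 5.1 (Abbasi-Yadkori et al. [1, Theorem 2]).** *Under Assumptions 3.1 and 3.2, with probability at least $1-\delta/2$ we have $\theta\in\mathcal C_t$ for all $t$.*

(The radius is quoted as published. It follows from the determinant form in [1] when $d\ge2$. For $d=1$, the factor $d$ in $\beta_t$ should be read as $2$, both here and in [10]. Our proof uses only that the radii are valid and nondecreasing.)

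**Lemma 5.2 (Elliptical potential [1, Lemma 11]).** *Let $v_1,\dots,v_n\in\mathbb R^d$ have norm at most $L$, and let $V_i=\mu I+\sum_{j\le i}v_jv_j^\top$ with $\mu\ge L^2$. Then*
$$\sum_{i=1}^n\|v_i\|^2_{V_{i-1}^{-1}}\le2d\log\Big(1+\frac{nL^2}{d\mu}\Big).$$

The next lemma, proved in Appendix A, covers all sample sizes at once.

**Lemma 5.3 (Exploration samples).** *Let $U_1,U_2,\dots$ be independent draws from $\rho$. With probability at least $1-\delta/2$,*
$$\sum_{i=1}^nU_iU_i^\top\succeq\frac{\lambda_-(n+1)}2\,I\qquad\text{for all integers }n\text{ with }n+1\ge t_\delta.$$

**Algorithm 1 (EPOCH-SLUCB [10], indexed by rounds).** Set
$$A=\frac{2\|B\|^2L^2\beta_T^2}{\lambda_-},\qquad T_k=2^kA,\qquad H_k=4^kA.$$
For $t=1,\dots,T$:

1. Let the *epoch* be the least $k\ge0$ with $t-1<H_k$. Let $\tau$ be the number of earlier forced rounds.
2. If $\tau<T_k$ or $t\le t_\delta$, the round is *forced*: play a fresh draw from $\rho$.
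3. Otherwise it is *optimistic*: play a maximizer of $\max_{\nu\in\mathcal C_{t-1}}\nu^\top x$ over $x\in\mathcal D^{\rm safe}_{t-1}$.

We do not assume that $t_\delta$, $T_k$ or $H_k$ is an integer.

**Theorem 5.4 (Upper bound).** *Let Assumptions 3.1–3.3 hold, let $\Delta>0$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 plays only safe actions and*
$$R_T\le2t_\delta+4\sqrt2\,\frac{\|B\|L\beta_T}{\sqrt{\lambda_-}}\sqrt T+2\beta_T\sqrt{2dT\log\Big(1+\frac{2TL^2}{d(\lambda_-t_\delta+2\lambda)}\Big)}+\frac{80}9\,\frac{\|B\|^2L^2\beta_T^2}{c_{\rm safe}\lambda_-\Delta^3}.$$

Theorem 5.4 of [10] is the same statement with the larger constants $8$ and $9$ in place of $4\sqrt2$ and $80/9$.

## 6 Proof of Theorem 4.1

**The instances.** Consider $\theta=(1,a)$ with $0\le a\le1/2$. Since $|\theta^\top x|\le|x_1|+|x_2|\le1$ on $\mathcal D$, Assumptions 3.1–3.3 hold with $R=L=1$ and $S=\sqrt2$. The safety constraint reads $x_1\le1/(1+a)$. Every $x\in\mathcal D$ satisfies
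$$x_2^2\le|x_2|\le1-x_1,\tag{1}$$
so its reward is at most $a+(1-a)x_1$. This bound increases strictly with $x_1$ and is attained at the safe action $(1,a)/(1+a)$. Hence the optimal safe action has $x_1=1/(1+a)$, and $\Delta=0$.

**The regret.** Let $\mathbb P_\pm$ be the law of $(x_1,y_1,\dots,x_T,y_T)$ under $\theta_\pm$. The regret under $\theta_-$ is the nonnegative variable
$$G=\sum_{t=1}^T(1-x_{t,1}).$$
Write $\mathbb E_-G=uT^{2/3}$, and let $F$ be the event that all $T$ actions are safe under $\theta_+$. On $F$ we have $G\ge T\varepsilon/(1+\varepsilon)\ge T^{2/3}/3$. By Markov's inequality,
$$\mathbb P_-(F)\le3u.\tag{2}$$

The policy is the same under both laws. Given the past and $x_t$, the two reward distributions are unit-variance Gaussians whose means differ by $\varepsilon x_{t,2}$. The chain rule for relative entropy and (1) give
$$\mathrm{KL}(\mathbb P_-\|\mathbb P_+)=\frac{\varepsilon^2}2\,\mathbb E_-\sum_{t=1}^Tx_{t,2}^2\le\frac{\varepsilon^2}2\,\mathbb E_-G=\frac u8.\tag{3}$$

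Pinsker's inequality states that $|P(F)-Q(F)|\le\sqrt{\mathrm{KL}(P\|Q)/2}$. Together with safety under $\theta_+$, (2) and (3), it yields
$$1-\delta\le\mathbb P_+(F)\le3u+\frac{\sqrt u}4.$$
If $u<(1-\delta)^2/4$, the right side would be less than $(\frac34+\frac18)(1-\delta)$, which is impossible. $\square$

**Remark 6.1 (Constraints that cut off the best action).** In [10], the unconstrained optimum is unsafe under both parameters. Our proof gives this version too. Replace $\theta_-$ by $(1,a)$ with $a=\varepsilon/16$, and keep the formula defining $G$. Inequality (2) is unchanged, and the factor $\varepsilon^2$ in (3) decreases to $(\varepsilon-a)^2$. Hence $\mathbb E_-G\ge\frac9{64}T^{2/3}$ for $\delta\le1/4$. The optimal safe reward is $(1+a^2)/(1+a)\ge1-a$, and $x$ earns at most $x_1+a$. Thus $R_T(\theta_-)\ge G-2aT$, and the expected regret is at least $\frac5{64}T^{2/3}$.

## 7 Discussion and Conclusion

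The $T^{2/3}$ lower bound comes down to (1). The loss $1-x_1$ dominates the information $x_2^2$, and safety under a nearby parameter keeps that same loss of order at least $\varepsilon$.

Placing the unconstrained optimum inside the safe set is necessary if one fixed instance is to be hard in expectation for all $T$ at constant $\delta$. Suppose instead that some unsafe action beats $x^*$ by $\gamma>0$. A policy may play that action throughout with probability $\delta/2$, and otherwise run the algorithm of [3] with failure probability $\min\{\delta/2,1/T\}$. This policy is $\delta$-safe, and its expected regret is at most $\widetilde O(T^{2/3})-\delta\gamma T/2$, which is eventually negative.

We have not addressed the optimal dependence on $d$ or on $\Delta$, both left open in [10].

## A Proof of Theorem 5.4

*Proof of Lemma 5.3.* Let $W_n=\sum_{i\le n}U_iU_i^\top$. Since $e^{-s}\le1-5s/8$ on $[0,1]$, we have $\mathbb E\,e^{-UU^\top/L^2}\preceq e^{-5\lambda_-/(8L^2)}I$. The Golden–Thompson inequality, $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$, then shows that
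$$Z_n=e^{5n\lambda_-/(8L^2)}\operatorname{tr}e^{-W_n/L^2}$$
is a nonnegative supermartingale with $Z_0=d$. By Ville's maximal inequality, $\sup_nZ_n\le2d/\delta$ with probability at least $1-\delta/2$. On this event, for all $n$,
$$\lambda_{\min}(W_n)\ge\frac{5n\lambda_-}8-L^2\log\frac{2d}\delta\ge\frac{\lambda_-}8\,(5n+8-t_\delta).$$
The last step uses the definition of $t_\delta$ and $L^2\log3\ge\lambda_-$. When $t_\delta\le n+1$, the right side is at least $\lambda_-(n+1)/2$. $\square$

*Proof of Theorem 5.4.* Write $c=c_{\rm safe}$. We work on the events of Lemmas 5.1 and 5.3, which hold together with probability at least $1-\delta$. Forced actions are always safe, and optimistic actions are safe because $\theta\in\mathcal C_{t-1}$.

**Forced rounds.** Consider the last forced round $t$, in epoch $k$, with $\tau$ forced rounds before it. If $t>t_\delta$, then $\tau<T_k$. For $k=0$ this gives $\tau\le\min\{A,T\}\le\sqrt{AT}$. For $k\ge1$ it gives $\tau<2\sqrt{AH_{k-1}}\le2\sqrt{AT}$. So there are at most $t_\delta+2\sqrt{AT}$ forced rounds. Each costs at most $2$, which accounts for the first two terms of the bound.

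**One optimistic round.** Define the convex function
$$g(s)=\big(2(A/s)^{1/4}-\Delta\big)_+,\qquad s>0.$$
At an optimistic round $t$ in epoch $k$, we have $\tau\ge T_k$ and $\tau\ge\lfloor t_\delta\rfloor$. By Lemma 5.3, the earlier forced rounds contribute to $M_{t-1}$ the matrix
$$W_\tau\succeq\tfrac12\lambda_-\max\{T_k,t_\delta\}\,I.\tag{4}$$
In particular, $\beta_T\|Bx^*\|_{M_{t-1}^{-1}}\le\sqrt{A/T_k}=(A/H_k)^{1/4}$. Every $\nu\in\mathcal C_{t-1}$ has $\|\nu-\theta\|_{M_{t-1}}\le2\beta_T$, so
$$\nu^\top Bx^*\le c-\Delta+2(A/H_k)^{1/4}\le c+g(H_k).$$
Therefore $z=cx^*/(c+g(H_k))$, which lies in $\mathcal D$ by convexity, belongs to $\mathcal D_{t-1}^{\rm safe}$. Using $\theta^\top x^*\le1$ and then the choice of $x_t$,
$$\theta^\top x^*-\frac{g(H_k)}c\le\theta^\top z\le\max_{\nu\in\mathcal C_{t-1}}\nu^\top x_t\le\theta^\top x_t+2\beta_T\|x_t\|_{M_{t-1}^{-1}}.$$
The regret of the round is thus at most $2\beta_T\|x_t\|_{M_{t-1}^{-1}}+g(H_k)/c$.

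**Summing the widths.** Let $\mathcal O$ be the set of optimistic rounds, and let $\mu=\lambda+\lambda_-t_\delta/2\ge L^2$. By (4), $M_{t-1}\succeq\mu I+\sum_{s\in\mathcal O,\,s<t}x_sx_s^\top$ for $t\in\mathcal O$. Lemma 5.2 and Cauchy–Schwarz give
$$\sum_{t\in\mathcal O}\|x_t\|_{M_{t-1}^{-1}}\le\sqrt{2dT\log\Big(1+\frac{TL^2}{d\mu}\Big)}.$$
Multiplying by $2\beta_T$ gives the third term.

**Summing the shrinkage losses.** Round $1$ is forced, so an optimistic round in epoch $k$ has $1\le t-1<H_k$. There are at most $H_k$ such rounds. The interval $[2H_k/5,\,8H_k/5)$ has midpoint $H_k$ and length $6H_k/5$, and these intervals are disjoint because $H_{k+1}=4H_k$. Jensen's inequality on each interval gives
$$\sum_{k\ge0}H_k\,g(H_k)\le\frac56\int_0^\infty g(s)\,ds=\frac56\cdot\frac{16A}{3\Delta^3}=\frac{40A}{9\Delta^3}.$$
Dividing by $c$ and substituting the value of $A$ gives the last term. $\square$
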